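# Bump Hunting on the Torus without Morse Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct confidence sets for the persistence diagrams of a density on the torus smoothed by the von Mises kernel. They hold simultaneously over a fixed compact range of concentration parameters. Existing theory for the bottleneck bootstrap treats one concentration at a time and requires the smoothed density to be Morse. We prove that, for every density, the bottleneck error multiplied by $\sqrt n$ has a continuous limit law, and the $m$-out-of-$n$ bottleneck bootstrap is asymptotically exact. Maximising the bootstrap quantile over nearby resampling distributions gives a radius that is valid for every distribution and every sample size. At every density, $\sqrt n$ times this radius converges to the smallest constant attainable by a uniformly valid bottleneck ball around the estimated diagrams. We give no efficient algorithm for this maximisation. Both results rest on a first-order expansion of the bottleneck distance around an arbitrary real-analytic family of functions. We also show that the ordinary bottleneck bootstrap can undercover for a Morse density with two modes of equal height.

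**keywords**: bootstrap, mode hunting, o-minimal geometry, persistent homology, scale space, von Mises distribution

## 1 Introduction

Several angles recorded together, such as the torsion angles of a protein, form a point on a torus. Bump hunting asks where such observations concentrate. Persistent homology describes each bump by the levels at which it appears and merges with another, and collects these levels in a persistence diagram. Since the diagram is computed from a density estimate, it needs a confidence set.

Fasy et al. (2014) obtained confidence sets by bounding the bottleneck distance between diagrams by the supremum distance between functions. This bound can be loose. Chazal et al. (2018, Section 6) therefore bootstrapped the bottleneck distance itself. They justified this for a fixed bandwidth and a Morse smoothed density, by an argument that uses a positive gap between critical values.

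Yu (2023) carried these methods to the torus. Theorem 3 of that work, which is our starting point, concerns the von Mises estimator at one concentration $\kappa$. It states that if the smoothed density $f_\kappa$ is Morse with finitely many critical points, the bottleneck bootstrap has error probability at most $\alpha+O_P(\log n/\sqrt n)$. Theorem 4 there gives finite sample radii for a grid approximation, through the supremum distance.

In practice many values of $\kappa$ are inspected together (Chaudhuri and Marron, 2000; Sommerfeld et al., 2017). The Morse condition is then a real obstacle: it must fail somewhere on any interval over which the number of modes changes. It also excludes the uniform density and exactly flat ridges.

**Significance and Contribution of This Paper** We remove the Morse condition and treat a fixed compact range of scales simultaneously.

- Theorem 2 expands the bottleneck distance around any real-analytic family. The error is polynomially small, uniformly over perturbations bounded in $C^1$.
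- Theorem 3 gives the limit law of the bottleneck error and an asymptotically exact bootstrap, for every density.
- Theorem 4 gives a radius whose error probability is at most $\alpha$ for every distribution and every $n$. Its limit is optimal at every density among uniformly valid bottleneck balls around the estimated diagrams.
- Proposition 1 shows that, at one scale where $f_\kappa$ is Morse with distinct critical values, this radius agrees to first order with the ordinary bottleneck bootstrap.
- Proposition 2 shows that the resampling scheme has to change. Theorem 3 of Yu (2023) is false as stated, because it permits tied critical values.

The statistical devices are known. Resampling fewer than $n$ points for directionally differentiable functionals is studied by Dümbgen (1993); see also Shapiro (1991) and Fang and Santos (2019). Maximising over a confidence set for a nuisance parameter is due to Berger and Boos (1994). What is new is the expansion that makes both devices work for diagrams at all degeneracies.

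Earlier differentiability results for persistence concern filtrations of a fixed finite complex or generic Morse functions (Carrière et al., 2021; Leygonie et al., 2022). Kim et al. (2016) noted non-differentiability for metrics on cluster trees. Our proof borrows three ideas: following diagram points along a path (Cohen-Steiner et al., 2006), controlling a derivative by the length of a definable curve (Kurdyka, 1998), and reparametrisation in the spirit of Yomdin (1987).

## 2 Definitions and Backgrounds

### 2.1 Torus Space

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, embedded isometrically in $\mathbb R^{2d}$ by cosines and sines. We observe independent $X_1,\dots,X_n$ with law $P$ and empirical measure $P_n$. Except in Theorem 4(1), $P$ has a Lebesgue density $f$, on which nothing further is assumed. The von Mises kernel, its estimator and the smoothed density are

$$K_\kappa(x)=\prod_{j=1}^d\frac{e^{\kappa\cos x_j}}{2\pi I_0(\kappa)},\qquad \hat f_\kappa=K_\kappa*P_n,\qquad f_\kappa=K_\kappa*P .$$

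Convolution with $K_\kappa$ multiplies the Fourier coefficient of index $l\in\mathbb Z^d$ by $\prod_j I_{l_j}(\kappa)/I_0(\kappa)$, which is positive for $\kappa>0$.

### 2.2 Persistent Homology

Fix a coefficient field and a set of homological degrees containing $0$. For continuous $a:\mathbb T^d\to\mathbb R$, let $\mathrm{dgm}(a)$ consist of the diagrams of the upper level sets $\{a\ge s\}$ in these degrees. The bottleneck distance $W_\infty$ is the maximum over the degrees. Classes that never die are matched with one another, at a cost equal to the difference of their birth levels. We call the finite coordinates of diagram points *endpoints*.

**Theorem 1** (Stability; Cohen-Steiner et al., 2007; Chazal et al., 2016). *For continuous $a,b$ on $\mathbb T^d$, we have $W_\infty(\mathrm{dgm}(a),\mathrm{dgm}(b))\le\|a-b\|_\infty$.*

A real-analytic function on $\mathbb T^d$ has finitely many critical values and triangulable upper level sets. Its diagram is therefore finite, and every endpoint is a critical value.

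### 2.3 Confidence Sets for Persistent Homology

Let $\mathcal K\subset(0,\infty)$ be a nonempty finite union of compact intervals, which may be single points. Let $J\subset(0,\infty)$ be a nondegenerate compact interval containing $\mathcal K$. Fix a positive weight $w$ that is real analytic near $J$, for example $w=1$.

Write $E=C(\mathcal K\times\mathbb T^d)$, with supremum norm $\|\cdot\|$. For $g,h\in E$ put $g_\kappa=g(\kappa,\cdot)$ and

$$D(g,h)=\sup_{\kappa\in\mathcal K}W_\infty(\mathrm{dgm}(g_\kappa),\mathrm{dgm}(h_\kappa)).$$

This is a pseudometric with $D(g,h)\le\|g-h\|$ and $D(\lambda g,\lambda h)=\lambda D(g,h)$ for $\lambda>0$.

For a probability measure $Q$ on $\mathbb T^d$, define

$$k_y(\kappa,x)=w(\kappa)K_\kappa(x-y),\qquad F_Q=\int k_y\,Q(dy).$$

The kernel extends holomorphically, uniformly in $y$, so $F_Q$ is real analytic near $J\times\mathbb T^d$ for every $Q$. The event $D(F_{P_n},F_P)\le\delta$ is the simultaneous statement

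$$W_\infty(\mathrm{dgm}(\hat f_\kappa),\mathrm{dgm}(f_\kappa))\le\delta/w(\kappa)\quad\text{for all }\kappa\in\mathcal K. \tag{1}$$

Let $Q^{[m]}$ be the empirical measure of $m$ independent draws from $Q$. For $\alpha\in(0,1)$, let

$$c_m(Q,\alpha)=\text{the }(1-\alpha)\text{-quantile of }\sqrt m\,D(F_{Q^{[m]}},F_Q).$$

The $\beta$-quantile of $Y$ always means $\inf\{s:\Pr(Y\le s)\ge\beta\}$. The ordinary bottleneck bootstrap uses the radius $c_n(P_n,\alpha)/\sqrt n$.

On $J\times\mathbb T^d$, let $\|u\|_{C^1}$ be the largest of the suprema of $|u|$, $|\partial_\kappa u|$ and $|\nabla u|$, where $\nabla$ acts on $x$. Let $\mathcal H$ be the $L^2$-Sobolev space of order $d+2$ on $J\times\mathbb T^d$. It embeds compactly in $C^1$. The number $B=\|k_y\|_{\mathcal H}$ does not depend on $y$.

### 2.4 Definable Sets

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$ generated by restricted analytic functions. We use the following facts (van den Dries, 1998; van den Dries and Miller, 1996).

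- **(D1)** First-order constructions, including suprema and derivatives, preserve definability. A definable family of nonempty sets has a definable selection.
- **(D2)** Given finitely many definable sets and maps, there is a finite decomposition into $C^1$ cells, compatible with the sets, on each cell of which the maps are $C^1$. In the $(t,\kappa)$-plane, the cells over a $t$-interval are graphs of $C^1$ functions of $t$ and bands between graphs. A definable function of one variable is piecewise $C^1$ and monotone.
- **(D3)** The sets in a definable family have a bounded number of connected components.
- **(D4)** A definable function tending to zero as $t\downarrow0$ is $O(t^\eta)$ for some $\eta>0$.

## 3 Calculating Persistent Homology

Section 3.1 computes the first-order response of the diagrams to a perturbation. Section 3.2 turns this into confidence sets.

### 3.1 Perturbation of an Analytic Family

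The first lemma differentiates the bottleneck distance along a path, with no condition on Hessians.

**Lemma 1.** *Let $a_s(x)$ and $b_s(x)$ be definable, jointly $C^1$ for $s$ in an interval and $x\in\mathbb T^d$, and analytic in $x$. Then $\omega(s)=W_\infty(\mathrm{dgm}(a_s),\mathrm{dgm}(b_s))$ is locally Lipschitz. For almost every $s$ there are labels $e,\tilde e\in\{a,b\}$ and critical points $x$ of $e_s$ and $y$ of $\tilde e_s$ such that*

$$\omega(s)=\vartheta\{e_s(x)-\tilde e_s(y)\},\qquad \omega'(s)=\vartheta\{\partial_se_s(x)-\partial_s\tilde e_s(y)\}.$$

*Here $\vartheta=1$ if the labels differ and $\vartheta=1/2$ if they agree.*

*Proof.* The Lipschitz property follows from Theorem 1. The set of pairs $(s,c)$ with $c$ a critical value of $a_s$ is definable and has finite fibres. By (D1) and (D2), after removing finitely many $s$, these values form finitely many branches $a_s(x_i(s))$, where each $x_i$ is a $C^1$ curve of critical points. Since the gradient vanishes at $x_i(s)$, the derivative of a branch is $(\partial_sa_s)(x_i(s))$. The same holds for $b$.

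The cost of an optimal matching is either a difference between an endpoint of one diagram and an endpoint of the other, or half the difference of two endpoints of one diagram. Hence at each $s$, $\omega$ equals one of finitely many $C^1$ functions of the stated form. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. □

The second lemma supplies paths along which a definable map moves very little. It is proved in the Appendix.

**Lemma 2.** *Let $\Theta:(0,1)\times\mathcal K\to\mathbb R^N$ be bounded and definable, with $\kappa$ as one of its coordinates. There are $C,\eta,t_0>0$ and a family $\Gamma$ of definable $C^1$ maps $\gamma:(0,t_0)\to\mathcal K$ with the following properties.*

*(i) For each $t<t_0$, we have $\{\gamma(t):\gamma\in\Gamma\}=\mathcal K$.*

*(ii) For each $\gamma\in\Gamma$, the curve $s\mapsto\Theta(s,\gamma(s))$ is $C^1$, and for all $t<t_0$,*

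$$\int_0^t\Big|\frac{d}{ds}\Theta(s,\gamma(s))\Big|_1ds\le Ct^\eta .$$

**Theorem 2.** *Let $g$ be real analytic near $J\times\mathbb T^d$, and put $\Psi_t(u,v)=t^{-1}D(g+tu,g+tv)$. The limit $\Psi(u,v)=\lim_{t\downarrow0}\Psi_t(u,v)$ exists for all $u,v\in E$. There are $C,\eta,t_0>0$, depending only on $g$, $J$ and $\mathcal K$, such that*

$$|\Psi_t(u,v)-\Psi(u,v)|\le CR\,(tR)^\eta \tag{2}$$

*whenever $\|u\|_{C^1},\|v\|_{C^1}\le R$ and $tR<t_0$.*

*Proof.* Theorem 1 and homogeneity give

$$|\Psi_t(u,v)-\Psi_t(u',v')|\le\|u-u'\|+\|v-v'\|,\qquad \Psi_t(Ru,Rv)=R\,\Psi_{tR}(u,v). \tag{3}$$

Polynomials in $\kappa,\cos x_j,\sin x_j$ are dense in $E$ and in $C^1$. It therefore suffices to treat polynomials $u,v$ of $C^1$ norm at most one, with constants independent of $u,v$. We first build a map $\Theta$ from $g$ alone, and then show that it controls every such pair.

*Step 1: construction of $\Theta$.* For $p=(t,\kappa)\in(0,1)\times\mathcal K$, define

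$$\Delta(p,x,y)=\frac{g_\kappa(x)-g_\kappa(y)}t,$$

$$Z_p=\{(x,y):|\nabla g_\kappa(x)|\le t,\ |\nabla g_\kappa(y)|\le t,\ |\Delta(p,x,y)|\le6\}.$$

The set $Z_p$ is compact. It is nonempty, since it contains $(x,x)$ for any maximiser $x$ of $g_\kappa$.

Let $\ell_{p,x,y}$ be the differential of $\Delta$ in $p$, with $x,y$ held fixed. Consider the following compact set of linear forms on $\mathbb R^2$:

$$L_p=\{\ell_{p,x,y}:(x,y)\in Z_p\}\cup\{dt,d\kappa\}.$$

By (D1), we can choose $\ell_1,\ell_2\in L_p$ definably in $p$ so as to maximise $|\det(\ell_1,\ell_2)|$. The maximum is positive because $dt,d\kappa\in L_p$. By Cramer's rule, every $\ell\in L_p$ is a combination of $\ell_1,\ell_2$ with coefficients in $[-1,1]$.

Also choose $(x_i,y_i)\in Z_p$ definably, in such a way that $\ell_i=\ell_{p,x_i,y_i}$ unless $\ell_i\in\{dt,d\kappa\}$. Put $\Delta_i=\Delta(p,x_i,y_i)$ and

$$\Theta(p)=(t,\kappa,x_1,y_1,x_2,y_2,\Delta_1,\Delta_2).$$

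This map is bounded and definable. Take $C,\eta,t_0$ and $\Gamma$ from Lemma 2.

*Step 2: $\Theta$ controls $L_p$.* Fix $\gamma\in\Gamma$, put $p(s)=(s,\gamma(s))$, and use dots for derivatives along this path. If $\ell_i=\ell_{p,x_i,y_i}$, the chain rule gives

$$\ell_i(\dot p)=\dot\Delta_i-s^{-1}\{\nabla g_\kappa(x_i)\cdot\dot x_i-\nabla g_\kappa(y_i)\cdot\dot y_i\}.$$

Both gradients have norm at most $s$, so $|\ell_i(\dot p)|\le|\dot\Theta|_1$. This inequality also holds if $\ell_i$ is $dt$ or $d\kappa$. Hence

$$|\ell(\dot p)|\le2|\dot\Theta|_1\qquad\text{for every }\ell\in L_{p(s)}. \tag{4}$$

*Step 3: $\Theta$ controls the bottleneck distance.* Apply Lemma 1 to

$$a_s=s^{-1}g_{\gamma(s)}+u_{\gamma(s)},\qquad b_s=s^{-1}g_{\gamma(s)}+v_{\gamma(s)},$$

and write $\omega_\gamma(s)$ for their bottleneck distance. Theorem 1 gives $\omega_\gamma\le2$.

Let $x,y$ be the points supplied by Lemma 1 at $s$. They are critical and $|\nabla u|,|\nabla v|\le1$, so $|\nabla g_{\gamma(s)}|\le s$ at both. Their critical values differ by at most $2\omega_\gamma\le4$, so $|\Delta(p(s),x,y)|\le6$. Thus $(x,y)\in Z_{p(s)}$. By (4), for almost every $s$,

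$$|\omega_\gamma'(s)|\le|\ell_{p(s),x,y}(\dot p)|+2|\dot\gamma|\le4|\dot\Theta|_1 .$$

Lemma 2(ii) now gives $|\omega_\gamma(t)-\omega_\gamma(t')|\le4Ct^\eta$ for $0<t'<t<t_0$. By Lemma 2(i), $\Psi_t(u,v)=\sup_{\gamma\in\Gamma}\omega_\gamma(t)$. Therefore $|\Psi_t(u,v)-\Psi_{t'}(u,v)|\le4Ct^\eta$, which proves both the convergence and (2). □

The limit $\Psi$ inherits the Lipschitz bound in (3), is positively homogeneous, and satisfies $\Psi(u,v)\le\|u-v\|$.

### 3.2 Uncertainty Measurement of Persistence Diagram

From now on, $\Psi$ is the limit associated with $g=F_P$. Let $E_0$ be the closed linear span in $E$ of the differences $k_y-k_{y'}$. It contains every $F_Q-F_{Q'}$. For continuous $\varphi$ with $\int\varphi\,dP=0$, put $u_\varphi=\int\varphi(y)k_y\,P(dy)\in E_0$.

**Lemma 3.** *There is a centred Gaussian element $G$ of $E$, with the covariance of $k_{X_1}$, such that the following hold.*

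*(i) If $\|F_{Q_m}-F_P\|\to0$, then $Y_m=\sqrt m\,(F_{Q_m^{[m]}}-F_{Q_m})$ is bounded in probability in $\mathcal H$ and converges in distribution to $G$ in $E$.*

*(ii) The support of $G$ is $E_0$, and the functions $u_\varphi$ are dense in $E_0$.*

*(iii) The law of $\Psi(G,0)$ has no atoms.*

*Proof.* (i) The Fourier multipliers of the kernel are nonzero, so $Q_m\to P$ weakly. Thus the covariances converge, and Lindeberg's theorem gives convergence of the finite-dimensional distributions. Moreover $\mathbb E\|Y_m\|_{\mathcal H}^2\le B^2$, and balls of $\mathcal H$ are relatively compact in $E$. This gives tightness.

(ii) Clearly $G\in E_0$ almost surely. For $\ell\in E^*$, the function $y\mapsto\ell(k_y)$ is real analytic. If it is $P$-almost surely constant, it is constant on a set of positive Lebesgue measure, hence everywhere. In that case $\ell$ vanishes on $E_0$.

This applies when $\operatorname{Var}\ell(G)=0$, which identifies the support. It also applies when $\ell$ annihilates every $u_\varphi$, as is seen by taking $\varphi(y)=\ell(k_y)-\ell(F_P)$. Density follows from the Hahn–Banach theorem.

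(iii) The Cameron–Martin space of $G$ is dense in $E_0$. For each nonzero $e$ in it, we can write $G=G'+\xi e$, with $\xi$ a nondegenerate normal variable independent of $G'$ (Bogachev, 1998).

Put $N=\Psi(\cdot,0)$ and let $c>0$. A Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure (Phelps, 1978). On each line, the derivative of a Lipschitz function vanishes almost everywhere on a level set. Apply this along a countable dense set of Cameron–Martin directions. It follows that $N'(G)=0$ on $E_0$, almost surely on the event $\{N(G)=c\}$. Homogeneity gives $N'(G)[G]=N(G)=c$ on that event, so the event is null.

It remains to exclude an atom at zero. Fix $\kappa\in\mathcal K$, and let $A$ be the set of maximisers of $f_\kappa$. The component that never dies is born at the maximum. Differentiating the maximum gives $N(u)\ge|\max_Au_\kappa|$.

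If $f_\kappa$ is constant, then $A=\mathbb T^d$. The function $G_\kappa$ has integral zero and is almost surely nonzero by (ii), so its maximum is positive.

Otherwise, let $U$ be the uniform law. The element $F_P-F_U\in E_0$ is positive on $\{\kappa\}\times A$, and hence so is some Cameron–Martin vector $e$. Then $\xi\mapsto\max_A(G'+\xi e)_\kappa$ is strictly increasing, and it vanishes with probability zero. □

For $u\in E_0$, define

$$q_\alpha(u)=\text{the }(1-\alpha)\text{-quantile of }\Psi(u+G,u),\qquad r_\alpha(f)=\sup_{u\in E_0}q_\alpha(u).$$

The constant $r_\alpha(f)$ is at most the $(1-\alpha)$-quantile of $\|G\|$, which is the limit for the supremum-norm bootstrap. The next lemma shows that $q_\alpha$ describes all resampling distributions near $P$ at once.

**Lemma 4.** *(i) The function $q_\alpha(u)$ is $2$-Lipschitz in $u$. It is continuous in $\alpha$, uniformly in $u$.*

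*(ii) If $\alpha_m\to\alpha\in(0,1)$, then as $m\to\infty$,*

$$\sup\Big\{\big|c_m(Q,\alpha_m)-q_\alpha\big(\sqrt m\,(F_Q-F_P)\big)\big|\ :\ \sqrt m\,\|F_Q-F_P\|_{\mathcal H}\le\log m\Big\}\to0 .$$

*Proof.* (i) The first claim follows from (3). For the second, let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\sigma^2=\sup\operatorname{Var}G(\kappa,x)$. Borell's (1975) inequality says that enlarging a set of Gaussian measure at least $\Phi(z)$ by the Cameron–Martin ball of radius $s$ gives measure at least $\Phi(z+s)$. Vectors in that ball have norm at most $\sigma s$ in $E$, and $h\mapsto\Psi(u+h,u)$ is $1$-Lipschitz. Hence

$$0\le q_{\alpha'}(u)-q_\alpha(u)\le\sigma(z_{\alpha'}-z_\alpha)\qquad\text{for }\alpha'<\alpha .$$

(ii) Take any sequence $Q_m$ satisfying the constraint. Put $u_m=\sqrt m(F_{Q_m}-F_P)$, and let $Y_m$ be as in Lemma 3. Apply (2) with $R$ a constant multiple of $\log m$ to obtain

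$$\sqrt m\,D(F_{Q_m^{[m]}},F_{Q_m})=\Psi_{1/\sqrt m}(u_m+Y_m,u_m)=\Psi(u_m+Y_m,u_m)+o_P(1).$$

By Skorokhod's theorem, we may couple $Y_m$ with $G$ so that $\|Y_m-G\|\to0$. The last expression then equals $\Psi(u_m+G,u_m)+o_P(1)$. So, for each small $\varepsilon>0$ and all large $m$,

$$q_{\alpha+\varepsilon}(u_m)-\varepsilon\le c_m(Q_m,\alpha_m)\le q_{\alpha-\varepsilon}(u_m)+\varepsilon .$$

Part (i) completes the proof. □

#### 3.2.1 Bootstrap Method

Write $T_n=\sqrt n\,D(F_{P_n},F_P)$. We draw bootstrap samples of size $m$ and use the radius $c_m(P_n,\alpha)/\sqrt n$ in (1).

**Theorem 3.** *Let $f$ be any density on $\mathbb T^d$, let $\mathcal K$ be as in Section 2.3, and let $\alpha\in(0,1)$.*

*(1) $T_n$ converges in distribution to $\Psi(G,0)$, whose law is continuous.*

*(2) If $m\to\infty$ and $m/n\to0$, then*

$$\Pr\{T_n\le c_m(P_n,\alpha)\}\to1-\alpha .$$

*(3) For the ordinary bootstrap, $(T_n,c_n(P_n,\alpha))$ converges in distribution to $(\Psi(G,0),q_\alpha(G))$.*

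*Proof.* Put $G_n=\sqrt n(F_{P_n}-F_P)$. By Lemma 3, $G_n$ is bounded in probability in $\mathcal H$ and converges in distribution to $G$. Theorem 2 gives

$$T_n=\Psi_{1/\sqrt n}(G_n,0)=\Psi(G_n,0)+o_P(1).$$

With Lemma 3(iii), this proves (1). For $m\le n$ with $m\to\infty$, Lemma 4(ii) applied to $Q=P_n$ gives

$$c_m(P_n,\alpha)=q_\alpha\big(\sqrt{m/n}\,G_n\big)+o_P(1).$$

If $m/n\to0$, the right side tends to $q_\alpha(0)$ in probability, and (2) follows from (1). If $m=n$, the continuous mapping theorem gives (3). □

#### 3.2.2 Finite Sample Method

Theorem 3 is a statement about each fixed density. To obtain a guarantee for all distributions at once, we take the largest bootstrap quantile among resampling distributions compatible with the data. Put

$$\varepsilon_n=\frac{\alpha}{2n},\qquad b_n=B\Big(1+\sqrt{2\log(1/\varepsilon_n)}\Big),\qquad \mathcal Q_n=\{Q:\sqrt n\,\|F_Q-F_{P_n}\|_{\mathcal H}<b_n\},$$

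and define

$$\hat\delta_n=\frac1{\sqrt n}\sup_{Q\in\mathcal Q_n}c_n(Q,\alpha-\varepsilon_n). \tag{5}$$

This radius is lower semicontinuous in the data, hence measurable.

**Theorem 4.** *Let $\mathcal K$ be as in Section 2.3, and let $\alpha\in(0,1)$.*

*(1) (Validity) For every probability measure $P$ on $\mathbb T^d$ and every $n\ge1$,*

$$\Pr\Big\{W_\infty(\mathrm{dgm}(\hat f_\kappa),\mathrm{dgm}(f_\kappa))\le\hat\delta_n/w(\kappa)\ \text{ for all }\kappa\in\mathcal K\Big\}\ge1-\alpha .$$

*(2) (Size) For every density $f$, we have $\sqrt n\,\hat\delta_n\to r_\alpha(f)$ in probability.*

*(3) (Optimality) Let $\tilde\delta_n$ be any data-dependent radius with*

$$\limsup_{n\to\infty}\ \sup_Q\ \Pr{}_Q\{D(F_{P_n},F_Q)>\tilde\delta_n\}\le\alpha,$$

*where $Q$ ranges over laws with a density and the sample is drawn from $Q$. If $\sqrt n\,\tilde\delta_n\le\rho+o_P(1)$ under a density $f$, for a constant $\rho$, then $\rho\ge r_\alpha(f)$.*

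*Proof.* (1) The variable $\|F_{P_n}-F_P\|_{\mathcal H}$ has mean at most $B/\sqrt n$. Replacing one observation changes it by at most $2B/n$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(P\notin\mathcal Q_n)\le\varepsilon_n$.

If $P\in\mathcal Q_n$, then $\sqrt n\,\hat\delta_n\ge c_n(P,\alpha-\varepsilon_n)$. The statistic $T_n$ exceeds this deterministic number with probability at most $\alpha-\varepsilon_n$. Adding the two probabilities proves the claim.

(2) If $P\in\mathcal Q_n$ and $n$ is large, every $Q\in\mathcal Q_n$ satisfies $\sqrt n\|F_Q-F_P\|_{\mathcal H}<2b_n\le\log n$. Lemma 4(ii) gives $\sqrt n\,\hat\delta_n\le r_\alpha(f)+o_P(1)$.

For the reverse inequality, fix a continuous $\varphi$ with $\int\varphi\,dP=0$. For large $n$, the measure $Q_n=(1+\varphi/\sqrt n)P$ is a probability measure, and $\sqrt n(F_{Q_n}-F_P)=u_\varphi$. Since $b_n\to\infty$, it lies in $\mathcal Q_n$ with probability tending to one. Hence $\sqrt n\,\hat\delta_n\ge q_\alpha(u_\varphi)-o_P(1)$. By Lemmas 3(ii) and 4(i), $\sup_\varphi q_\alpha(u_\varphi)=r_\alpha(f)$.

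(3) Take the same $Q_n$. The likelihood ratio of $Q_n^{\otimes n}$ to $P^{\otimes n}$ has second moment at most $\exp(\int\varphi^2dP)$. Thus, for each $\varepsilon>0$, the event $\{\sqrt n\,\tilde\delta_n>\rho+\varepsilon\}$ has vanishing probability under $Q_n$ as well. The validity of $\tilde\delta_n$ implies

$$\limsup_{n\to\infty}\Pr{}_{Q_n}\{\sqrt n\,D(F_{P_n},F_{Q_n})>\rho+\varepsilon\}\le\alpha .$$

For any $\alpha'\in(\alpha,1)$, it follows that $c_n(Q_n,\alpha')\le\rho+\varepsilon$ for large $n$. Lemma 4(ii) gives $q_{\alpha'}(u_\varphi)\le\rho+\varepsilon$. Let $\alpha'\downarrow\alpha$ and $\varepsilon\downarrow0$, and take the supremum over $\varphi$. □

#### 3.2.3 A Scale Space Approach

We now make the limits explicit in several cases. Let

$$\Sigma=\{(\kappa,x)\in\mathcal K\times\mathbb T^d:\nabla f_\kappa(x)=0\}.$$

Call a scale $\kappa$ *simple* if $f_\kappa$ is Morse with distinct critical values.

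**Proposition 1.** *(i) Suppose that $\mathcal K$ is a single simple scale. Let $A$ be the set of critical points whose values are endpoints of $\mathrm{dgm}(f_\kappa)$. Then $\Psi(u,v)=\max_A|u_\kappa-v_\kappa|$.*

*(ii) Suppose that all degrees $0,\dots,d$ are used and that the pairs with $\kappa$ simple are dense in $\Sigma$. Then $\Psi(u,v)=\max_\Sigma|u-v|$.*

*In both cases the ordinary bootstrap is asymptotically exact, and its radius differs from $\hat\delta_n$ by $o_P(n^{-1/2})$.*

*(iii) Suppose that all degrees are used, and that either $f$ is uniform or the pairs with $f_\kappa$ Morse are dense in $\Sigma$. Then $r_\alpha(f)$ is the $(1-\alpha)$-quantile of $\max_\Sigma|G|$, and the coverage of $\hat\delta_n$ tends to exactly $1-\alpha$.*

*Proof.* By continuity we may take $u,v$ to be polynomials. For fixed $\kappa$ and $t$, apply Lemma 1 to $b_s=g_\kappa/t+v_\kappa$ and $a_s=b_s+s(u_\kappa-v_\kappa)$, with $0\le s\le1$. The critical points of $a_s$ satisfy $|\nabla g_\kappa|\le Ct$, where $C$ depends only on $u,v$. Hence $\Psi_t(u,v)$ is at most the maximum of $|u-v|$ over $\{|\nabla g|\le Ct\}$. These compact sets decrease to $\Sigma$, so for every density

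$$\Psi(u,v)\le\max_\Sigma|u-v|. \tag{6}$$

Next suppose that $g_\kappa$ is Morse, with critical points $x_i$. For small $t$, the function $g_\kappa+tu_\kappa$ is Morse, with critical values $g_\kappa(x_i)+tu_\kappa(x_i)+O(t^2)$. Over all degrees, each critical point of a Morse function supplies exactly one endpoint.

By stability, the points of the diagram of $g_\kappa$ persist under the perturbation. They use up all the endpoints, so no short bars appear. A matching of cost $O(t)$ therefore avoids the diagonal and pairs only endpoints arising from the same critical value of $g_\kappa$.

If the scale is simple, this determines the matching and proves (i). Together with (6), it also proves (ii). If ties are allowed but $v=0$, it still gives $\Psi(u,0)\ge\max_i|u_\kappa(x_i)|$ when all degrees are used. Under the Morse hypothesis of (iii), we obtain $\Psi(u,0)=\max_\Sigma|u|$.

For uniform $f$, the same identity holds because the classes of degrees $0$ and $d$ that never die are born at the maximum and the minimum.

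In (i) and (ii), $q_\alpha(u)$ does not depend on $u$. In (iii), inequality (6) gives $q_\alpha(u)\le q_\alpha(0)$. The remaining claims follow from Theorems 3 and 4. □

The formula in (i) is essentially the limit found by Chazal et al. (2018). Part (ii) extends their bootstrap to a continuum of scales, allowing degenerate critical points such as those at which a mode is born.

## 4 An Example with Tied Modes

**Proposition 2.** *Let $d=1$, $\mathcal K=\{\kappa\}$ and $w=1$, and use degree $0$ alone or degrees $0$ and $1$. Let*

$$f(x)=\frac1{2\pi}\Big(1+\frac12\cos2x+\frac{I_2(\kappa)}{4I_1(\kappa)}\sin x\Big).$$

*Both $f$ and $f_\kappa$ are positive Morse densities with four critical points. Nevertheless, for every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}\Pr\{T_n\le c_n(P_n,\alpha)\}<1-\alpha .$$

*Proof.* We have $0<I_2<I_1$ and

$$2\pi f_\kappa(x)=1+\frac{I_2(\kappa)}{I_0(\kappa)}\Big(\frac12\cos2x+\frac14\sin x\Big).$$

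The derivative is a positive multiple of $\cos x\,(1/4-2\sin x)$. There are two nondegenerate maxima $x_1,x_2$ of equal height, at $\sin x=1/8$. There are two nondegenerate minima $x_3=\pi/2$ and $x_4=-\pi/2$, of which $x_3$ is the higher. The calculation for $f$ is the same.

After a small perturbation, the lower maximum is paired with the minimum near $x_3$. Writing $u_i=u_\kappa(x_i)$, we obtain

$$\Psi(u,v)=\max\{|u_1\vee u_2-v_1\vee v_2|,\ |u_1\wedge u_2-v_1\wedge v_2|,\ |u_3-v_3|,\ |u_4-v_4|\}.$$

For degree $0$ alone, omit the index $4$ here and below.

Put $M(h)=\max_i|h_i|$ and $r=q_\alpha(0)>0$. Then $\Psi(h,0)=M(h)$ and $\Psi(u+h,u)\le M(h)$. Hence $q_\alpha(u)\le r$ for all $u$, and $\Pr\{M(G)<r\}=\Pr\{M(G)\le r\}=1-\alpha$.

The vector $(G_\kappa(x_i))_i$ is nondegenerate. Otherwise, by Lemma 3(ii), a nontrivial combination $\sum_i\lambda_iK_\kappa(x_i-\cdot)$ would be constant. This would force $\sum_i\lambda_ie^{\mathrm ilx_i}=0$ for $l=1,\dots,4$, which the Vandermonde determinant excludes.

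The quantile $q_\alpha(u)$ depends only on $u_1-u_2$. Suppose that $u_1-u_2=r/2$. At $(h_i)=(-5r/4,0,0,0)$ we have

$$\Psi(u+h,u)=3r/4<r<M(h).$$

Both strict inequalities persist in a neighbourhood of $h$. Hence $\Pr\{\Psi(u+G,u)<r\}>1-\alpha$, and so $\bar q:=q_\alpha(u)<r$.

Now take $(u_i)=(r/2,0,s,0)$ with $\max(\bar q,r/2)<s<r$. Then $q_\alpha(u)<M(u)<r$, and by continuity this holds on an open set, which has positive probability. Theorem 3(3) and the portmanteau theorem bound the upper limit of the coverage by

$$\Pr\{M(G)\le q_\alpha(G)\}\le1-\alpha-\Pr\{q_\alpha(G)<M(G)<r\}<1-\alpha .\qquad\square$$

The computation is also valid if the oldest component is recorded as dying at zero or at the minimum of the function. In this example $r_\alpha(f)=q_\alpha(0)$, so the procedures of Theorems 3(2) and 4 both have limiting coverage exactly $1-\alpha$.

## 5 Conclusion and Discussions

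Firstly, inference at the precision of the bottleneck distance needs no Morse condition and can be made simultaneous over a compact range of scales. The analyticity of the von Mises kernel supplies all the regularity that is required.

Secondly, the two procedures serve different purposes. The $m$-out-of-$n$ bootstrap is as easy to run as the ordinary one, but its guarantee is asymptotic and pointwise in $f$. The radius (5) is valid in finite samples and asymptotically optimal in the sense of Theorem 4(3), but computing it efficiently is left open. All our statements concern exact quantiles and diagrams, without Monte Carlo or grid error.

Thirdly, as in Yu (2023), the target is $f_\kappa$ rather than $f$. Ranges of $\kappa$ that grow with $n$, explicit values of the exponent in (2), and fitted mixture models are not covered.

## Appendix

*Proof of Lemma 2.* By (D2), decompose the domain into $C^1$ cells on which $\Theta$ is $C^1$. Refine the decomposition so that each $\partial_\kappa\Theta_i$ has a constant sign $\epsilon_i\in\{-1,0,1\}$ on each open cell. For small $t_0$, the part of the domain over $(0,t_0)$ is a finite union of graphs and bands. We parametrise each of them by maps $\gamma_\tau$, with $\tau\in(0,1)$.

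For a graph $\kappa=\xi(t)$, put $\gamma_\tau=\xi$ for all $\tau$.

On a band, put $S=\sum_i\epsilon_i\Theta_i$. This function is bounded and definable, and $\partial_\kappa S=|\partial_\kappa\Theta|_1\ge1$. Thus $S(t,\cdot)$ maps the fibre of the band bijectively onto an interval $(S_-(t),S_+(t))$. After decreasing $t_0$, the definable functions $S_\pm$ are $C^1$. Define $\gamma_\tau(t)$ by

$$S(t,\gamma_\tau(t))=(1-\tau)S_-(t)+\tau S_+(t).$$

This is definable, and it is $C^1$ in $(\tau,t)$ by the implicit function theorem. As $\tau$ varies, it covers the fibre. Let $\Gamma$ collect these maps over all the cells. This proves (i).

Fix one cell, and put $\theta(\tau,t)=\Theta(t,\gamma_\tau(t))$. The norm $|\partial_\tau\theta|_1$ is zero for a graph and equals $S_+(t)-S_-(t)$ for a band. Hence $\theta$ is Lipschitz in $\tau$, uniformly in $t$.

For each $\tau$, the bounded definable map $\theta(\tau,\cdot)$ has a limit as $t\downarrow0$, by (D2). The common Lipschitz bound makes this convergence uniform in $\tau$. The definable function

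$$\operatorname{osc}(t)=\sup_{\tau\in(0,1)}\ \sup_{0<s,s'\le t}|\theta(\tau,s)-\theta(\tau,s')|_1$$

therefore tends to zero. By (D4), it is at most $Ct^\eta$ for small $t$.

Finally, apply (D3) to the sets on which $\partial_s\theta_i(\tau,s)$ is positive or negative. It shows that each coordinate of $\theta(\tau,\cdot)$ has a bounded number of intervals of monotonicity, uniformly in $\tau$. The length of $\theta(\tau,\cdot)$ on $(0,t]$ is thus at most a constant times $\operatorname{osc}(t)$. There are finitely many cells, so (ii) follows. □
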